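# SECOND-ORDER ASYMPTOTICS OF THE MAXIMUM BINOMIAL LIKELIHOOD ESTIMATOR IN INSTRUMENTAL VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

The maximum binomial likelihood (MBL) method of Lee, Bhattacharya, Qin and Small estimates the outcome distributions in an instrumental variable model by proper distribution functions. Their main theorem states that, on a trimmed range, the MBL and plug-in estimators differ by $o_P(n^{-1/2})$ in $L_2$. In this paper we find the exact size of the difference and its effect on the estimation error. We keep the trimming and assume that the class densities are bounded above and away from zero near the trimmed range. The proportion $\phi_{co}$ of compliers may be fixed, or may tend to zero with $\mu=n\phi_{co}^2\to\infty$. We show that the MBL estimate of a complier distribution is the isotonic regression of the plug-in estimate, up to an $L_2$ error $O_P(\mu^{-2})$. Its $L_2$ distance from the plug-in estimate, multiplied by $\mu$, converges in probability to a positive constant. With probability tending to one it also has the smaller squared error over the trimmed sample points. For a weak instrument the constants have a closed form, and the reduction in squared error is asymptotically three times the squared distance between the estimates. Finally, we show that the original theorem needs an additional condition: it can fail when a complier distribution is flat on an interval.

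*MSC 2010 subject classifications:* Primary 62G05, 62G20; secondary 62G30.

*Keywords and phrases:* Binomial likelihood, Burgers equation, causal inference, isotonic regression, weak instruments.

## 1. Introduction.

When a treatment is confounded but an encouragement to take it is randomized, the encouragement can serve as an instrumental variable (IV). Under the assumptions of Angrist, Imbens and Rubin (1996), the outcome distributions of the compliers with and without treatment are identified (Imbens and Rubin, 1997). The plug-in estimator of Abadie (2002) is a signed combination of empirical cumulative distribution functions (CDFs), so it is not monotone.

Lee, Bhattacharya, Qin and Small (2016), hereafter LBQS, addressed this by maximizing a composite *binomial likelihood* over proper CDFs; see also Qin et al. (2014). Their main result, Theorem 3.2, compares the resulting MBL estimator $\hat{\boldsymbol F}$ with the plug-in estimator $\breve{\boldsymbol F}$ at the central order statistics. For a fixed data distribution it states that
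$$\sum_{b\in I_\kappa}\|\hat{\boldsymbol F}(Y_{(b)})-\breve{\boldsymbol F}(Y_{(b)})\|_2^2=o_P(1),\tag{1.1}$$
along with an integrated version. Their Lemma B.5 gives the bound $o_P(n^{-1/4})$. In their simulations, however, the MBL estimator is the more accurate of the two, markedly so when the IV is weak. A first-order equivalence cannot explain this.

Related results are available for least squares corrections of non-monotone estimators. Patra and Sen (2016) isotonized a plug-in CDF in a mixture model. Chernozhukov, Fernández-Val and Galichon (2009) showed that monotonization does not increase the $L_p$ error. Westling, van der Laan and Carone (2020) gave general conditions for first-order equivalence of an estimator and its isotonic regression, and Van Dijcke and Wüthrich (2026) proved such an equivalence in IV regression with distribution-valued outcomes. To our knowledge, neither the exact size of the correction nor the exact improvement has been found in the present setting. Moreover, the MBL estimator is not a least squares projection, because its objective couples four CDFs with the class proportions.

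**1.1. Summary of results.** Let $\mu=n\phi_{co}^2$. Results (1)–(3) use a fixed trimming level and class densities bounded above and below near the trimmed range. They allow a strong IV ($\phi_{co}$ fixed) or a weak IV ($\phi_{co}\to0$, $\mu\to\infty$).

(1) We construct an explicit estimator, using one isotonic regression per treatment level, which is within $O_P(\mu^{-2})$ of the MBL estimator in $L_2$ (Theorem 3.1). For a strong IV, the MBL and plug-in estimates of the class proportions differ by $O_P(n^{-2})$.

(2) We find the limit in probability of $\mu^2$ times the squared distance between the MBL and plug-in estimators (Theorem 3.2). For a strong IV, the left side of (1.1) is asymptotic to $C/n$, where $C>0$ is expressed through a random walk. The same theorem gives the exact reduction in squared error for the compliers over the trimmed sample points. This reduction is positive and of order $\mu^{-2}$.

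(3) For a weak IV we evaluate both limits (Theorem 3.3). They are $1/12$ and $1/4$ times one explicit integral.

(4) For a fixed distribution, under continuity and support conditions, (1.1) holds if and only if both complier CDFs are strictly increasing on the trimmed range (Theorem 4.1). The assumptions of LBQS do not imply this property.

Three ideas come from earlier work. LBQS already used the isotonized plug-in estimator as a comparison point. Deriving a global distance from a local limit process follows Durot and Tocquet (2003) and Kulikov and Lopuhaä (2008), who studied concave majorants. The evaluation in (3) uses a theorem of Bertoin (1998) on the Burgers equation; see also Carraro and Duchon (1998).

**1.2. Organization.** Section 2 introduces the model and the estimators. Section 3 states the second-order results, Section 4 characterizes first-order equivalence, and Section 5 concludes. The proofs are in the Appendix.

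## 2. Framework and review.

**2.1. Notation and assumptions.** We observe $n$ independent copies of $(Y,Z,D)$, with outcome $Y$, binary instrument $Z$ and binary treatment $D$. Let $\phi_u=\mathbb P(Z=u)$, and for $d\in\{0,1\}$ put $d'=1-d$.

ASSUMPTION 1. The IV conditions of Angrist, Imbens and Rubin (1996) hold: stable unit treatment values, independence of the instrument, a nonzero effect of $Z$ on $D$, monotonicity, and the exclusion restriction.

The compliers have proportion $\phi_{co}$ and outcome CDF $F_{co}^{(d)}$ under treatment level $d$. The noncompliers who always take level $d$ have proportion $\phi_{nc}^{(d)}$ and outcome CDF $F_{nc}^{(d)}$. They are the never-takers if $d=0$ and the always-takers if $d=1$. We collect the four CDFs in $\boldsymbol F$ and the two noncomplier proportions in $\boldsymbol\phi$.

Let $\pi_{uv}=\mathbb P(D=v\mid Z=u)$ and $P_{uv}(t)=\mathbb P(Y\le t,D=v\mid Z=u)$. Assumption 1 gives
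$$\begin{aligned}P_{dd}&=\phi_{co}F_{co}^{(d)}+\phi_{nc}^{(d)}F_{nc}^{(d)},&\qquad \pi_{dd}&=\phi_{co}+\phi_{nc}^{(d)},\\ P_{d'd}&=\phi_{nc}^{(d)}F_{nc}^{(d)},&\pi_{d'd}&=\phi_{nc}^{(d)}.\end{aligned}\tag{2.1}$$
The CDF of $Y$ is $H_n=\sum_d(\phi_d\phi_{co}F_{co}^{(d)}+\phi_{nc}^{(d)}F_{nc}^{(d)})$. Fix $0<\kappa<1/2$.

ASSUMPTION 2.

(a) The probability $\phi_1\in(0,1)$ and the four class CDFs do not depend on $n$, and these CDFs are continuous.

(b) Either the class proportions are fixed and positive (*strong IV*), or $\phi_{co}\to0$, $\mu=n\phi_{co}^2\to\infty$ and $\phi_{nc}^{(d)}\to p_d>0$ for $d=0,1$ (*weak IV*).

(c) Let $H=\lim H_n$. There is an interval $K=[k_0,k_1]$, with $H(k_0)<\kappa$ and $H(k_1)>1-\kappa$, on which the class CDFs have densities $f_{co}^{(d)},f_{nc}^{(d)}$ with values in $[C_1,C_2]\subset(0,\infty)$.

The densities need not be continuous. Write $h_n,h$ for the densities of $H_n,H$ on $K$, and let $J_\kappa=[H^{-1}(\kappa),H^{-1}(1-\kappa)]$. LBQS consider a strong IV and assume that the CDFs $P_{uv}/\pi_{uv}$ are bi-Lipschitz. The only part of (c) that this does not imply is the lower bound on $f_{co}^{(d)}$, which we discuss in Section 4.

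**2.2. Review of the existing estimators.** Let $\breve\phi_u,\breve\pi_{uv},\breve P_{uv}$ be the sample proportions corresponding to $\phi_u,\pi_{uv},P_{uv}$. The *plug-in estimator* $(\breve{\boldsymbol F},\breve{\boldsymbol\phi})$ solves (2.1) with these in place of $\pi_{uv},P_{uv}$.

Let $b_-=\lceil n\kappa\rceil$, $b_+=\lceil n(1-\kappa)\rceil$ and $I_\kappa=\{b_-,\dots,b_+\}$. The order statistics $Y_{(b)}$, $b\in I_\kappa$, are called *knots*. For a function $g$, write
$$g[b]=g(Y_{(b)}),\qquad \|g\|_n^2=\frac1n\sum_{b\in I_\kappa}g[b]^2 .$$

Given four candidate CDFs $\boldsymbol\theta$ and nonnegative class proportions $\boldsymbol\chi$ summing to one, define $P_{uv}^\circ,\pi_{uv}^\circ$ from them by (2.1). The binomial log-likelihood, equation (3.6) of LBQS, can be written as
$$\mathbb M_n(\boldsymbol\theta,\boldsymbol\chi)=\frac1n\sum_{b\in I_\kappa}\sum_{u,v}\breve\phi_u\Big\{\breve P_{uv}[b]\log P^\circ_{uv}[b]+(\breve\pi_{uv}-\breve P_{uv}[b])\log(\pi^\circ_{uv}-P^\circ_{uv}[b])\Big\}.\tag{2.2}$$
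The *MBL estimator* $(\hat{\boldsymbol F},\hat{\boldsymbol\phi})$ is any maximizer of (2.2). It is extended as a right-continuous step function to $\hat J_\kappa=[Y_{(b_-)},Y_{(b_++1)})$.

## 3. Second-order theory of the MBL estimator.

**3.1. An explicit approximation.** Let $\tilde F_{co}^{(d)}$ be the unweighted isotonic regression of $(\breve F_{co}^{(d)}[b])_{b\in I_\kappa}$. Its *blocks* are the maximal sets of consecutive indices on which it is constant. Define
$$V_{uv}=\frac{P_{uv}(\pi_{uv}-P_{uv})}{\phi_u\pi_{uv}},\qquad w_d=\frac{V_{d'd}}{V_{dd}+V_{d'd}},$$
and let $\breve V_{uv},\breve w_d$ be their sample versions. Put $\tilde w_d[b]=\breve w_d[l]$, where $l$ is the first index of the block containing $b$, and
$$\tilde F_{nc}^{(d)}=\breve F_{nc}^{(d)}+\frac{\breve\phi_{co}}{\breve\phi_{nc}^{(d)}}\,\tilde w_d\,\big(\breve F_{co}^{(d)}-\tilde F_{co}^{(d)}\big).\tag{3.1}$$
Thus the isotonic correction is divided between the two cells with $D=d$ in proportion to their variances. These quantities are well defined with probability tending to one.

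THEOREM 3.1. *Under Assumptions 1 and 2, for $d=0,1$,*
$$\|\hat F_{co}^{(d)}-\tilde F_{co}^{(d)}\|_n=O_P(\mu^{-2}),\qquad \|\hat F_{nc}^{(d)}-\tilde F_{nc}^{(d)}\|_n+\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2=O_P(\phi_{co}\,\mu^{-2}).$$

The proof is in Appendix B. The main step is to show that (3.1) is monotone, and that $(\tilde{\boldsymbol F},\breve{\boldsymbol\phi})$ satisfies the optimality conditions for (2.2) once the likelihood weights are held constant on each block. A typical block contains a fraction $O_P(1/\mu)$ of the sample, which gains a factor $1/\mu$ over the size of the correction.

**3.2. The local limit.** Let $X$ be a right-continuous function with left limits on an interval, and let $Q$ be a primitive of $X$. Let $\underline Q$ be the greatest convex minorant of $Q$. Its right derivative $\tilde X$ is the isotonic regression of $X$. Define
$$R=X-\tilde X,\qquad \psi=Q-\underline Q .\tag{3.2}$$

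Fix $d$ and $t\in K$. For a strong IV, let $(W_j)_{j\in\mathbb Z}$ be a two-sided random walk with $W_0=0$ and steps $\xi\in\{1/\phi_d,0,-1/\phi_{d'}\}$, where
$$\mathbb P\Big(\xi=\frac1{\phi_d}\Big)=\frac{\phi_d\{\phi_{co}f_{co}^{(d)}(t)+\phi_{nc}^{(d)}f_{nc}^{(d)}(t)\}}{h_n(t)},\qquad \mathbb P\Big(\xi=-\frac1{\phi_{d'}}\Big)=\frac{\phi_{d'}\phi_{nc}^{(d)}f_{nc}^{(d)}(t)}{h_n(t)}.\tag{3.3}$$
Here $h_n=h$. Set $X_t(s)=\phi_{co}W_{\lfloor s/\phi_{co}^2\rfloor}$ for $s\in\mathbb R$.

For a weak IV, let $B$ be a two-sided standard Brownian motion and set
$$X_t(s)=m(t)s+\sigma(t)B(s),\qquad m=\frac{f_{co}^{(d)}}{h},\qquad\sigma^2=\frac{p_df_{nc}^{(d)}}{\phi_0\phi_1h}.\tag{3.4}$$
In either case, apply (3.2) to $X_t$ on $\mathbb R$ and define
$$\alpha_d(t)=\mathbb E\,R(0)^2,\qquad \beta_d(t)=\mathbb E\,\psi(0).$$
These functions are bounded, and $\alpha_d>0$.

**3.3. Theoretical results.** Our main result is the following.

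THEOREM 3.2. *Suppose Assumptions 1 and 2 hold, and let $d\in\{0,1\}$.*

*(a) We have*
$$\mu^2\,\|\hat F_{co}^{(d)}-\breve F_{co}^{(d)}\|_n^2\xrightarrow{P}\int_{J_\kappa}\alpha_d\,\mathrm dH>0.\tag{3.5}$$
*For a strong IV,*
$$\mu^2\,\|\hat F_{nc}^{(d)}-\breve F_{nc}^{(d)}\|_n^2\xrightarrow{P}\Big(\frac{\phi_{co}}{\phi_{nc}^{(d)}}\Big)^2\int_{J_\kappa}w_d^2\,\alpha_d\,\mathrm dH,\tag{3.6}$$
*and for a weak IV the left side of (3.6) is $o_P(1)$. The same limits hold if $\|g\|_n^2$ is replaced by $\int_{\hat J_\kappa}g^2\,\mathrm dH_n$.*

*(b) Let $\omega\ge0$ be continuous and of bounded variation on $K$, and define the loss $\mathcal L_\omega(g)=n^{-1}\sum_{b\in I_\kappa}\omega[b](g[b]-F_{co}^{(d)}[b])^2$. Then*
$$\mu^2\big\{\mathcal L_\omega(\breve F_{co}^{(d)})-\mathcal L_\omega(\hat F_{co}^{(d)})\big\}\xrightarrow{P}\int_{J_\kappa}\omega\,\alpha_d\,\mathrm dH+2\int_{J_\kappa}\omega\,\beta_d\,\mathrm dF_{co}^{(d)}.\tag{3.7}$$
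*In particular, if $\omega$ does not vanish identically on $J_\kappa$, the MBL estimator has strictly smaller loss with probability tending to one.*

The proof is in Appendix C. Given the outcomes, the plug-in estimator is, apart from its normalization, a random walk with independent steps and positive drift. Its isotonic regression at a knot is determined by about $\phi_{co}^{-2}$ neighbouring steps. There are about $\mu$ such neighbourhoods, so a law of large numbers applies.

THEOREM 3.3. *Under Assumptions 1 and 2 with a weak IV, let*
$$\gamma_d(t)=\frac{p_d\,f_{nc}^{(d)}(t)}{\phi_0\phi_1\,f_{co}^{(d)}(t)}.$$
*Then the limits in (3.5) and (3.7) are, respectively,*
$$\frac1{12}\int_{J_\kappa}\gamma_d^2\,\mathrm dH\qquad\text{and}\qquad\frac14\int_{J_\kappa}\omega\,\gamma_d^2\,\mathrm dH .$$

The proof is in Appendix D.

REMARK 3.1. The squared error of the plug-in estimator is of order $1/\mu$, so the relative improvement is also of order $1/\mu$. This agrees qualitatively with the simulations of LBQS. Theorem 3.3 shows that the improvement is largest where noncompliers are common relative to compliers.

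REMARK 3.2. We integrate over $\hat J_\kappa$ because (2.2) does not determine $\hat{\boldsymbol F}$ beyond the knots. The set $J_\kappa\setminus\hat J_\kappa$ can have probability of order $n^{-1/2}$, and its contribution would depend on how $\hat{\boldsymbol F}$ is extrapolated.

## 4. The role of the complier distributions.

First-order equivalence does not require densities, but it does require a condition on the compliers.

THEOREM 4.1. *Suppose Assumption 1 holds for a fixed distribution with $\phi_1\in(0,1)$ and positive class proportions. Suppose the four class CDFs are continuous and take values in $(0,1)$ on $J_\kappa$, and that $F_{nc}^{(0)},F_{nc}^{(1)}$ are strictly increasing on a neighbourhood of $J_\kappa$. Then (1.1) holds if and only if $F_{co}^{(0)}$ and $F_{co}^{(1)}$ are strictly increasing on $J_\kappa$. If one of them is not, (1.1) fails for every estimator with non-decreasing coordinates.*

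The proof is in Appendix E. Westling, van der Laan and Carone (2020) pointed out that flat regions may destroy equivalence; see Dette, Kroll and Volgushev (2026) for rearrangements.

EXAMPLE 1. Let both noncomplier distributions be uniform on $[0,1]$, and let both complier distributions be uniform on $[0,1/3]\cup[2/3,1]$. All four CDFs $P_{uv}/\pi_{uv}$ are bi-Lipschitz on their common support, as LBQS require. However, $J_\kappa$ contains a neighbourhood of $1/2$, so (1.1) fails for every $\kappa$.

## 5. Summary.

Under Assumption 2, the MBL estimate of a complier CDF agrees with the isotonized plug-in estimate to order $\mu^{-2}$. It lies at distance of exact order $\mu^{-1}$ from the plug-in estimate, and it reduces the squared error at the knots by an amount of exact order $\mu^{-2}$. We have identified the constants in the last two statements, in closed form for a weak IV. The limits are in probability. We have not treated expected losses, the untrimmed likelihood, or instruments so weak that $\mu$ stays bounded.

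## APPENDIX A: PRELIMINARIES

The following facts come from the convex minorant and max–min descriptions of isotonic regression (Robertson, Wright and Dykstra, 1988, Chapter 1).

OBSERVATION A.1. *Let $\tilde x$ be the isotonic regression of a finite sequence $x$, and let $r=x-\tilde x$.*

*(a) On each block, the partial sums of $r$ from the left are nonnegative and the total is zero. Hence the first residual is nonnegative, the last is nonpositive, and the sum of $r_by_b$ over the block is nonpositive for every non-decreasing $y$.*

*(b) We have $\max|r|\le\max_{i\le j}(x_i-x_j)$, and $\max|\tilde x-y|\le\max|x-y|$ for every non-decreasing $y$.*

*(c) For functions on a compact interval $T$, adding a constant to $X$ changes neither $R$ nor $\psi$. Changing $X$ by at most $\varepsilon$ uniformly changes $R$ by at most $2\varepsilon$ and $\psi$ by at most $2\varepsilon|T|$.*

LEMMA A.1. *Let $X$ be defined on a closed interval $T$, and let $s\in T$ not be its right endpoint. Suppose that for some $c,\Gamma>0$ and all $u\in T$,*
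$$X(u)-X(s)\le\Gamma-c(s-u)\ \text{ if }u\le s,\qquad X(u)-X(s)\ge-\Gamma+c(u-s)\ \text{ if }u\ge s.\tag{A.1}$$
*Then $|R(s)|\le\Gamma$ and $0\le\psi(s)\le4\Gamma^2/c$, and the set $\{\tilde X=\tilde X(s)\}$ has length at most $4\Gamma/c$. If $A>2\Gamma/c$, then $R(s)$ and $\psi(s)$ are unchanged when $X$ is restricted to $T\cap[s-A,s+A]$.*

PROOF. We may take $s=0$ and $X(0)=0$. Let $\mathcal A(x)$ be the set of minimizers of $Q(u)-xu$ on $T$. Its convex hull is the set of minimizers of $\underline Q(u)-xu$, so
$$\tilde X(u)>x\iff\max\mathcal A(x)\le u.\tag{A.2}$$
If $x>\Gamma$, then $X-x<0$ for $u\le0$ and on a right neighbourhood of $0$, so $\max\mathcal A(x)>0$. If $x<-\Gamma$, then $X-x>0$ for $u\ge0$, so $\max\mathcal A(x)\le0$. Hence $|R(0)|=|\tilde X(0)|\le\Gamma$.

Let $|x|\le\Gamma+\varepsilon$. Then $Q(u)-xu$ strictly decreases to the left of $-(2\Gamma+\varepsilon)/c$ and strictly increases to the right of $(2\Gamma+\varepsilon)/c$. Thus $\mathcal A(x)$ lies between these points, and for small $\varepsilon$ it is unchanged by the restriction. By (A.2), $\tilde X(0)$ is unchanged too.

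Now take $x=\tilde X(0)$. The convex hull of $\mathcal A(x)$ contains $\{\tilde X=x\}$, which gives the length bound. With $a=\min\mathcal A(x)\in[-2\Gamma/c,0]$, we have $\psi(0)=\int_a^0(X-x)$. This is at most $4\Gamma^2/c$ and is unchanged by the restriction. □

## APPENDIX B: PROOF OF THEOREM 3.1

Put
$$x_d=\breve P_{dd}-\breve P_{d'd}=\breve\phi_{co}\breve F_{co}^{(d)},\qquad\tilde x_d=\breve\phi_{co}\tilde F_{co}^{(d)},\qquad r_d=x_d-\tilde x_d.$$
Let $L_d[b]$ be the number of indices in the block of $\tilde F_{co}^{(d)}$ containing $b$.

**B.1. A deterministic inequality.**

PROPOSITION B.1. *Suppose the outcomes are distinct and $\breve\phi_{co}>0$. Suppose that for some $\delta\in(0,1)$, all $u,v,d$ and all $b\in I_\kappa$,*
$$\breve\phi_u\ge\delta,\quad 2\delta\le\breve P_{uv}[b]\le\breve\pi_{uv}-2\delta,\quad|r_d[b]|\le\delta,\quad0\le\breve F_{co}^{(d)}[b]\le1.\tag{B.1}$$
*Then, for a constant $C$ depending only on $\delta$ and $\kappa$,*
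$$\sum_d\Big\{\breve\phi_{co}\|\hat F_{co}^{(d)}-\tilde F_{co}^{(d)}\|_n+\|\hat F_{nc}^{(d)}-\tilde F_{nc}^{(d)}\|_n\Big\}+\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2\le\frac Cn\sum_d\|r_dL_d\|_n.$$

PROOF. *Step 1: feasibility.* Define $\tilde P_{uv}$ from $(\tilde{\boldsymbol F},\breve{\boldsymbol\phi})$ by (2.1), and let $e_{uv}=\breve P_{uv}-\tilde P_{uv}$. By (3.1),
$$e_{dd}=(1-\tilde w_d)r_d,\qquad e_{d'd}=-\tilde w_dr_d .$$
So $\delta\le\tilde P_{uv}\le\breve\pi_{uv}-\delta$ at the knots.

On a block, $\tilde w_d\in[0,1]$ and $\tilde x_d$ are constant, and
$$\tilde P_{d'd}=(1-\tilde w_d)\breve P_{d'd}+\tilde w_d\breve P_{dd}-\tilde w_d\tilde x_d$$
is non-decreasing. From the end of one block to the start of the next, $\tilde w_dr_d$ passes from a nonpositive to a nonnegative value, by Observation A.1(a). Hence $\tilde P_{d'd}=\breve P_{d'd}+\tilde w_dr_d$ is non-decreasing on all of $I_\kappa$. Also $\tilde F_{co}^{(d)}$ is non-decreasing with values in $[0,1]$. Therefore $(\tilde{\boldsymbol F},\breve{\boldsymbol\phi})$ is feasible in (2.2).

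*Step 2: strong concavity.* Define $\hat P_{uv},\hat\pi_{uv}$ from the MBL estimator by (2.1). Put
$$\Delta_{uv}=\hat P_{uv}-\tilde P_{uv},\qquad\tau_{uv}=\hat\pi_{uv}-\breve\pi_{uv},\qquad N^2=\sum_{u,v}\big(\|\Delta_{uv}\|_n^2+\|\tau_{uv}-\Delta_{uv}\|_n^2\big).$$
For $y,z\in(0,1]$ we have $\log y\le\log z+(y-z)/z-(y-z)^2/2$. Apply this to each logarithm in (2.2). Since $\mathbb M_n(\hat{\boldsymbol F},\hat{\boldsymbol\phi})\ge\mathbb M_n(\tilde{\boldsymbol F},\breve{\boldsymbol\phi})$ and $\tau_{u0}+\tau_{u1}=0$, we obtain
$$\delta^2N^2\le\frac1n\sum_{b\in I_\kappa}\sum_{u,v}\breve\phi_u\,e_{uv}[b]\left\{\frac{\Delta_{uv}[b]}{\tilde P_{uv}[b]}-\frac{\tau_{uv}-\Delta_{uv}[b]}{\breve\pi_{uv}-\tilde P_{uv}[b]}\right\}.\tag{B.2}$$

*Step 3: freezing the denominators.* In the terms with $v=d$, replace $\tilde P_{ud}[b]$ by $\breve P_{ud}[l]$, where $l$ is the first index of the block of $\tilde F_{co}^{(d)}$ containing $b$.

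Between consecutive knots, $\breve P_{ud}$ and $x_d$ change by at most $1/(\delta n)$. Since $\tilde x_d$ is a block average of $x_d$, it follows that $|\tilde P_{ud}[b]-\breve P_{ud}[l]|\le2L_d[b]/(\delta n)$. All denominators are at least $\delta$. By the Cauchy–Schwarz inequality, the replacement changes the right side of (B.2) by at most $CN\sum_d\|r_dL_d\|_n/n$.

After the replacement, the coefficient of $\tau_{ud}$ on a block is a constant multiple of $r_d$, so its sum over the block is zero. The remaining terms with $v=d$ sum over the block to
$$\sum_b\sum_u\frac{e_{ud}[b]\Delta_{ud}[b]}{\breve V_{ud}[l]}=\frac{\sum_br_d[b]\,(\Delta_{dd}-\Delta_{d'd})[b]}{\breve V_{dd}[l]+\breve V_{d'd}[l]},$$
by the choice of $\tilde w_d$. Now $\Delta_{dd}-\Delta_{d'd}=\hat\phi_{co}\hat F_{co}^{(d)}-\tilde x_d$ is non-decreasing on the block. By Observation A.1(a), the last display is nonpositive. Thus $N\le C\sum_d\|r_dL_d\|_n/n$.

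*Step 4: conclusion.* Since $|I_\kappa|\ge(1-2\kappa)n$, we have $|\tau_{uv}|\le CN$, and so $\|\hat{\boldsymbol\phi}-\breve{\boldsymbol\phi}\|_2\le CN$. The result follows from the identities
$$\begin{aligned}\breve\phi_{co}(\hat F_{co}^{(d)}-\tilde F_{co}^{(d)})&=\Delta_{dd}-\Delta_{d'd}-(\hat\phi_{co}-\breve\phi_{co})\hat F_{co}^{(d)},\\ \breve\phi_{nc}^{(d)}(\hat F_{nc}^{(d)}-\tilde F_{nc}^{(d)})&=\Delta_{d'd}-\tau_{d'd}\hat F_{nc}^{(d)},\end{aligned}$$
because the MBL estimates take values in $[0,1]$ and $\breve\phi_{nc}^{(d)}\ge4\delta$. □

**B.2. The size of the residuals and blocks.** Here and in Appendix C, Assumption 2 is in force, $d$ is fixed, and $\varphi=\phi_{co}$.

Let $\mathcal Y$ be the $\sigma$-field generated by the order statistics. Choose a compact interval $K'$ in the interior of $K$ that contains $J_\kappa$ in its interior. We work on the $\mathcal Y$-measurable event that $Y_{(b_--1)},Y_{(b_++1)}\in K'$, whose probability tends to one. On $K'$ the class CDFs are bounded away from $0$ and $1$.

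The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\breve P_{uv}-P_{uv}|=O_P(n^{-1/2})$. Hence
$$\breve\phi_{co}/\varphi\xrightarrow{P}1,\qquad\sup_t|\breve F_{co}^{(d)}(t)-F_{co}^{(d)}(t)|=O_P(\mu^{-1/2}).\tag{B.3}$$
With Observation A.1(b), this shows that (B.1) holds for a fixed $\delta$ with probability tending to one.

Let $(Z_{(b)},D_{(b)})$ be the instrument and treatment of the subject with outcome $Y_{(b)}$, and put
$$\xi_b=\frac{\mathbf 1\{Z_{(b)}=d,D_{(b)}=d\}}{\phi_d}-\frac{\mathbf 1\{Z_{(b)}=d',D_{(b)}=d\}}{\phi_{d'}}.$$
Given $\mathcal Y$, these variables are independent, and $\xi_b$ has the law (3.3) with $t=Y_{(b)}$. In particular,
$$\mathbb E(\xi_b\mid\mathcal Y)=\varphi f_{co}^{(d)}[b]/h_n[b]\ge4c\varphi,\qquad c:=C_1/(4C_2).$$

Let $s_b=\varphi^2b$. On $T_n=[s_{b_-},s_{b_++1}]$ define two step functions by
$$X_n(s)=n\varphi\,x_d[b],\qquad X_n^\circ(s)=\varphi\sum_{i=b_-}^b\xi_i,\qquad s_b\le s<s_{b+1},$$
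extended by continuity to the right endpoint. Their jumps differ by at most $\varphi\varepsilon_n$, where
$$\varepsilon_n=\max_u|1/\breve\phi_u-1/\phi_u|=O_P(n^{-1/2})=o_P(\varphi).$$
For $X_n$, the quantities (3.2) are
$$R(s_b)=n\varphi\,r_d[b],\qquad\psi(s_b)=n\varphi^3\sum_{i\in I_\kappa,\,i<b}r_d[i],\tag{B.4}$$
and the level set of $\tilde X_n$ containing $s_b$ has length $\varphi^2L_d[b]$.

LEMMA B.1. *Let*
$$\Gamma_b=c+\max_{j\in I_\kappa}\sum_{i=(b\wedge j)+1}^{b\vee j}\varphi(2c\varphi-\xi_i).$$
*Then $X_n^\circ$ satisfies (A.1) at $s_b$ with constants $c,\Gamma_b$, and so does $X_n$ when $\varepsilon_n\le c\varphi$. Moreover, with $\lambda=16c\phi_0^2\phi_1^2$,*
$$\mathbb P(\Gamma_b>c+y\mid\mathcal Y)\le2e^{-\lambda y},\qquad y>0.$$

PROOF. For $j>b$, the increment of either process from $s_b$ to $s_j$ is at least $c-\Gamma_b+c\varphi^2(j-b)$. The same bound, with $b-j$ in place of $j-b$, holds for the increment from $s_j$ to $s_b$ when $j<b$. The additional $c$ accounts for points between grid points, as $\varphi\le1$. This gives (A.1).

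The range of $\xi_i$ has length $1/(\phi_0\phi_1)$. By Hoeffding's lemma,
$$\mathbb E\big(e^{\lambda\varphi(2c\varphi-\xi_i)}\mid\mathcal Y\big)\le\exp\Big\{-2c\lambda\varphi^2+\frac{\lambda^2\varphi^2}{8\phi_0^2\phi_1^2}\Big\}=1 .$$
Apply the maximal inequality for nonnegative supermartingales on each side of $b$. □

The limit processes $X_t$ also satisfy (A.1) at $0$, with a $\Gamma$ whose tail is exponential uniformly in $t$. For a strong IV the same proof applies. For a weak IV, use $m\ge4c$, $\sigma^2\le1/(\phi_0\phi_1)$ and the exponential law of the supremum of Brownian motion with negative drift. By Lemma A.1, $\alpha_d$ and $\beta_d$ are bounded.

**B.3. Completing the proof of Theorem 3.1.** When $\varepsilon_n\le c\varphi$, Lemmas A.1 and B.1 give
$$|r_d[b]|\le\frac{\Gamma_b}{n\varphi},\qquad L_d[b]\le\frac{4\Gamma_b}{c\varphi^2},\qquad\frac{|r_d[b]|L_d[b]}{n}\le\frac{4\varphi\,\Gamma_b^2}{c\mu^2}.\tag{B.5}$$
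Since $n^{-1}\sum_b\Gamma_b^4=O_P(1)$, the theorem follows from Proposition B.1 and (B.3). □

## APPENDIX C: PROOF OF THEOREM 3.2

**C.1. A weighted law of large numbers.**

PROPOSITION C.1. *Let $v_b\ge0$, $b\in I_\kappa$, be $\mathcal Y$-measurable with $n\sum_bv_b^2=O_P(1)$. Suppose that $\sum_bv_bk[b]\xrightarrow{P}\int k\,\mathrm d\nu$ for every continuous $k$ on $K$, where $\nu$ is a measure on $J_\kappa$ with bounded density. Then the quantities (B.4) satisfy*
$$\sum_bv_bR(s_b)^2\xrightarrow{P}\int\alpha_d\,\mathrm d\nu,\qquad\sum_bv_b\psi(s_b)\xrightarrow{P}\int\beta_d\,\mathrm d\nu.$$

PROOF. By the Cauchy–Schwarz inequality, for any numbers $y_b$,
$$\sum_bv_b|y_b|\le O_P(1)\Big(\frac1n\sum_by_b^2\Big)^{1/2}.\tag{C.1}$$
In particular, $\sum_bv_b=O_P(1)$.

Let $G(X)$ denote either $R(0)^2$ or $\psi(0)$. Let $G^A(X)$ be the same functional after restricting $X$ to the part of its domain in $[-A,A]$. Put $G_b=G(X_n(s_b+\cdot))$ and $G_b^A=G^A(X_n^\circ(s_b+\cdot))$.

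*Step 1: localization.* Suppose $\varepsilon_n\le c\varphi$. By Lemmas A.1 and B.1, $G_b$ and $G_b^A$ are at most $C\Gamma_b^2$. On $[s_b-A,s_b+A]$, the difference $X_n-X_n^\circ$ stays within $(A+1)\varepsilon_n/\varphi$ of its value at $s_b$. Lemma A.1 and Observation A.1(c) therefore give
$$|G_b-G_b^A|\le C_A(1+\Gamma_b)\,\varepsilon_n/\varphi+C\Gamma_b^2\,\mathbf 1\{2\Gamma_b\ge cA\}.$$
The weighted sum of the first term is $o_P(1)$. The second term has conditional mean at most $\eta(A)$, where $\eta(A)$ is nonrandom and tends to $0$ as $A\to\infty$. In the same way, $\sup_t|\mathbb EG(X_t)-\mathbb EG^A(X_t)|\to0$. So it suffices to prove, for fixed $A$, that
$$\sum_bv_bG_b^A\xrightarrow{P}\int\mathbb EG^A(X_t)\,\mathrm d\nu(t).\tag{C.2}$$

*Step 2: the conditional variance.* The variable $G_b^A$ depends only on the $\xi_i$ with $|i-b|\le A/\varphi^2+1$, and its conditional moments are bounded. Hence
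$$\operatorname{Var}\Big(\sum_bv_bG_b^A\Bigm|\mathcal Y\Big)\le C_A\,\varphi^{-2}\sum_bv_b^2=O_P(1/\mu).$$

*Step 3: the conditional mean at one knot.* Let $\boldsymbol f(t)\in[C_1,C_2]^4$ be the vector of class densities. The law of $X_t$ depends on $t$ only through $\boldsymbol f(t)$, so $\mathbb EG^A(X_t)=g(\boldsymbol f(t))$ for a function $g$ on $[C_1,C_2]^4$. This function is continuous. For a strong IV it is a polynomial in the step probabilities, and for a weak IV continuity follows from Observation A.1(c). Define
$$O_b=\varphi^2\sum_{i\in I_\kappa:\ |i-b|\le A/\varphi^2+1}\|\boldsymbol f[i]-\boldsymbol f[b]\|_2 .$$
We claim that for every $\eta>0$ there is an $\eta'>0$ such that, for all large $n$,
$$|\mathbb E(G_b^A\mid\mathcal Y)-g(\boldsymbol f[b])|\le\eta\quad\text{whenever }O_b\le\eta'\text{ and }[s_b-A,s_b+A]\subset T_n.\tag{C.3}$$

If not, there is a sequence of sample sizes, indices and values of the order statistics along which $O_b\to0$, $\boldsymbol f[b]$ converges, and the difference exceeds $\eta$. For a strong IV, the window contains a fixed number of steps, and their laws converge to the common law (3.3) at the limiting densities. For a weak IV, the steps $\varphi\xi_i$ are independent and uniformly $O(\varphi)$. By (3.3) and $O_b\to0$, their cumulative means and variances converge uniformly on the window to those of (3.4) at the limiting densities. The Lindeberg functional central limit theorem and Observation A.1(c) then give convergence in law of $G_b^A$. In both cases the bound $G_b^A\le C\Gamma_b^2$ gives convergence of means, a contradiction.

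*Step 4: averaging over the knots.* For any continuous $\boldsymbol f'$ on $K$,
$$\frac1n\sum_bO_b\le(2A+3)\Big\{\frac2n\sum_b\|\boldsymbol f[b]-\boldsymbol f'[b]\|_2+\max_{|i-b|\le A/\varphi^2+1}\|\boldsymbol f'[i]-\boldsymbol f'[b]\|_2\Big\}.$$
The first term in braces has expectation at most $2C_2\int_K\|\boldsymbol f-\boldsymbol f'\|_2$, which can be made arbitrarily small. The second is $o_P(1)$, because $\varphi^{-2}=o(n)$, $h_n\ge C_1$, and the empirical CDF is uniformly close to $H_n$. Thus $n^{-1}\sum_bO_b=o_P(1)$.

It follows that the conditions in (C.3) fail for only $o_P(n)$ indices. By (C.1) their total weight is $o_P(1)$, so
$$\sum_bv_b\,\mathbb E(G_b^A\mid\mathcal Y)=\sum_bv_b\,g(\boldsymbol f[b])+o_P(1).$$
Finally, approximate the bounded function $g\circ\boldsymbol f$ in $L_2(K)$ by continuous functions. By (C.1) and the bounded densities of $H_n$ and $\nu$, the last sum converges in probability to $\int g\circ\boldsymbol f\,\mathrm d\nu$. With Step 2, this proves (C.2). □

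Let $U_b=H_n(Y_{(b+1)})-H_n(Y_{(b)})$. These are uniform spacings, so $\mathbb EU_b^k\le k!/n^k$. Proposition C.1 applies to $v_b=1/n$ and to $v_b=U_b$, with $\nu=H$ on $J_\kappa$. It also applies to
$$v_b=F_{co}^{(d)}[b]-F_{co}^{(d)}[b-1]\le(C_2/C_1)U_{b-1},$$
with $\nu=F_{co}^{(d)}$ on $J_\kappa$. Any of these weights may be multiplied by a nonnegative continuous function of $Y_{(b)}$, with the corresponding change in $\nu$.

**C.2. Proof of part (a).** By (3.1) and (B.4),
$$\mu(\breve F_{co}^{(d)}-\tilde F_{co}^{(d)})[b]=\frac{\varphi}{\breve\phi_{co}}R(s_b),\qquad\mu(\tilde F_{nc}^{(d)}-\breve F_{nc}^{(d)})[b]=\frac{\varphi\,\tilde w_d[b]}{\breve\phi_{nc}^{(d)}}R(s_b).$$
For a strong IV, (B.5) and Lemma B.1 give $\max_bL_d[b]=O_P(\log n)$, so $\max_b|\tilde w_d[b]-w_d[b]|=o_P(1)$. For a weak IV, the factor $\varphi$ in the second identity tends to zero. Proposition C.1 now gives all the stated limits with $\tilde{\boldsymbol F}$ in place of $\hat{\boldsymbol F}$.

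Let $g$ be any coordinate of $\hat{\boldsymbol F}-\tilde{\boldsymbol F}$. Then $|g|\le1$, and $\|g\|_n=O_P(\mu^{-2})$ by Theorem 3.1. Splitting the sum according to whether $U_b\le\mu/n$,
$$\int_{\hat J_\kappa}g^2\,\mathrm dH_n=\sum_bU_b\,g[b]^2\le\mu\|g\|_n^2+(n/\mu)^3\sum_bU_b^4=O_P(\mu^{-3}).$$
So in either norm we may replace $\tilde{\boldsymbol F}$ by $\hat{\boldsymbol F}$.

It remains to check that $\alpha_d>0$. For a strong IV, $R(0)$ and $R(\varphi^2)$ have the same law. They cannot both vanish when $W_1<W_0$, which has positive probability. For a weak IV, positivity follows from Appendix D. □

**C.3. Proof of part (b).** Drop the indices $co$ and $(d)$ from the CDFs. By (B.3) and Observation A.1(b), $e=\tilde F-F$ satisfies $\max_b|e[b]|=O_P(\mu^{-1/2})$. Theorem 3.1 then gives
$$\mathcal L_\omega(\hat F)-\mathcal L_\omega(\tilde F)=O_P(\mu^{-5/2}).$$
With $\rho=\breve F-\tilde F$,
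$$\mathcal L_\omega(\breve F)-\mathcal L_\omega(\tilde F)=\frac1n\sum_b\omega[b]\rho[b]^2+\frac2n\sum_b\omega[b]\rho[b]e[b].\tag{C.4}$$
By Proposition C.1, $\mu^2$ times the first term converges to $\int_{J_\kappa}\omega\alpha_d\,\mathrm dH$.

For the second term, put $S_b=\sum_{i\in I_\kappa,\,i<b}\rho[i]$. The total sum of $\rho$ is zero, and $S_b\ne0$ implies $\tilde F[b]=\tilde F[b-1]$. Summation by parts gives
$$\sum_b\omega[b]\rho[b]e[b]=\sum_{b>b_-}S_b\,\omega[b]\big(F[b]-F[b-1]\big)-\sum_{b>b_-}S_b\big(\omega[b]-\omega[b-1]\big)e[b-1].$$
By (B.4), $\mu^2S_b/n=(\varphi/\breve\phi_{co})\psi(s_b)$. After multiplication by $\mu^2/n$, the first sum on the right converges to $\int_{J_\kappa}\omega\beta_d\,\mathrm dF$, by Proposition C.1. With probability tending to one, the second is then bounded in absolute value by
$$C\max_b|e[b]|\sum_{b>b_-}\Gamma_b^2\,|\omega[b]-\omega[b-1]|.$$
This is $o_P(1)$, since $\omega$ has bounded variation and $\mathbb E(\Gamma_b^2\mid\mathcal Y)$ is bounded. Substitution in (C.4) proves (3.7). The last assertion follows from $\alpha_d>0$ and $\beta_d\ge0$. □

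## APPENDIX D: PROOF OF THEOREM 3.3

Let $\alpha_*=\mathbb ER(0)^2$ and $\beta_*=\mathbb E\psi(0)$ for the process $X(s)=s+B(s)$ on $\mathbb R$. The process $ms+\sigma B(s)$ has the same law as $(\sigma^2/m)X(m^2s/\sigma^2)$. Since $\sigma^2/m=\gamma_d$ and $\mathrm dF_{co}^{(d)}=m\,\mathrm dH$, we get
$$\alpha_d=\alpha_*\gamma_d^2,\qquad\beta_d\,\mathrm dF_{co}^{(d)}=\beta_*\gamma_d^2\,\mathrm dH.$$
Theorem 3.3 is therefore a consequence of the following lemma.

LEMMA D.1. $\alpha_*=\beta_*=1/12$.

We use this result of Bertoin (1998, Theorem 1), taken at time one. Let $Q(s)=s^2/2+\int_0^sB$, and for $x\ge0$ let $a(x)$ be the largest minimizer of $Q(s)-xs$ over $s\ge0$. Then, for $q>0$,
$$\mathbb Ee^{-qa(x)}=(1+2q)^{-1/4}e^{-x\theta},\qquad\theta=\sqrt{1+2q}-1.\tag{D.1}$$
In particular, $a(0)$ has the gamma law with shape $1/4$ and scale $2$, so $\mathbb Ea(0)^2=5/4$.

PROOF OF LEMMA D.1. Suppose $R$ and $\psi$ are computed from the restriction of $X$ to an interval. By Lemma A.1 and stationarity of the increments, $\mathbb ER(s)^2$ and $\mathbb E\psi(s)$ are uniformly bounded. They tend to $\alpha_*$ and $\beta_*$ as the distance from $s$ to the endpoints tends to infinity. The analogous statement holds for every positive drift.

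*Step 1: $\alpha_*=\beta_*$.* Let $\mathcal D_T(m)$ be the squared $L_2[0,T]$ distance from $ms+B(s)$ to the non-decreasing functions. The squared distance to a closed convex set is convex, and its gradient is twice the residual. Since $\psi'=R$ almost everywhere and $\psi(0)=\psi(T)=0$,
$$\mathcal D_T(m)\ge\mathcal D_T(1)+2(m-1)\int_0^TsR(s)\,\mathrm ds=\mathcal D_T(1)-2(m-1)\int_0^T\psi(s)\,\mathrm ds.$$
Take expectations, divide by $T$, and let $T\to\infty$. By scaling,
$$\alpha_*/m^2\ge\alpha_*-2(m-1)\beta_*\qquad\text{for all }m>0.$$
Equality holds at $m=1$, so the derivatives agree there. Thus $\alpha_*=\beta_*$.

*Step 2: the minimum of $Q$.* Let $M_m=-\min_{s\ge0}\{ms^2/2+\int_0^sB\}$ and $M=M_1$. We have $0\le M\le\{\sup_{s\ge0}(-B(s)-s/2)\}^2$, so $M$ has all moments. By scaling, $M_m$ has the law of $m^{-3}M$. Evaluating at $s=a(0)$ shows that $M_m\ge M-(m-1)a(0)^2/2$. Taking expectations and comparing derivatives at $m=1$ again,
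$$3\,\mathbb EM=\tfrac12\,\mathbb Ea(0)^2,\qquad\text{so}\qquad\mathbb EM=5/24.$$

*Step 3: the value of $\beta_*$.* Compute $\tilde X$ and $\psi$ on $[0,\infty)$, and put
$$\psi_+(s)=Q(s)+M-\int_0^s\max(\tilde X,0).$$
By (A.2), $\psi_+=\psi$ on $[a(0),\infty)$, while $0\le\psi\le\psi_+=Q+M$ on $[0,a(0))$. The tail of $a(0)$ is exponential. By the Cauchy–Schwarz inequality, $\mathbb E\psi_+(s)$ is therefore bounded and tends to $\beta_*$ as $s\to\infty$. Hence
$$\beta_*=\lim_{q\downarrow0}\int_0^\infty qe^{-qs}\,\mathbb E\psi_+(s)\,\mathrm ds.$$
The terms $Q$ and $M$ contribute $q^{-2}$ and $5/24$ to this integral. By (A.2) and (D.1), the term to be subtracted is
$$\int_0^\infty e^{-qs}\,\mathbb E\max(\tilde X(s),0)\,\mathrm ds=\frac1q\int_0^\infty\mathbb Ee^{-qa(x)}\,\mathrm dx=\frac{(1+\theta)^{-1/2}}{q\theta}.$$
Since $q=\theta(1+\theta/2)$, this equals
$$q^{-2}(1+\theta/2)(1+\theta)^{-1/2}=q^{-2}\{1+\theta^2/8+O(\theta^3)\}=q^{-2}+1/8+o(1).$$
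Therefore $\beta_*=5/24-1/8=1/12$. □

## APPENDIX E: PROOF OF THEOREM 4.1

By Donsker's theorem and the delta method, $\sqrt n(\breve F_{co}^{(d)}-F_{co}^{(d)})$ converges weakly in the uniform norm to a centred Gaussian process $\mathbb G_d$ with continuous paths. Since $H$ is strictly increasing near $J_\kappa$, the extreme knots converge in probability to the endpoints of $J_\kappa$.

*Sufficiency.* Suppose both complier CDFs are strictly increasing on $J_\kappa$, and fix $\eta>0$. With probability tending to one, $\breve F_{co}^{(d)}[i]<\breve F_{co}^{(d)}[j]$ for all knots with $Y_{(j)}-Y_{(i)}\ge\eta$. For the remaining pairs $i\le j$, the quantity $\sqrt n(\breve F_{co}^{(d)}[i]-\breve F_{co}^{(d)}[j])$ is at most the $\eta$-modulus of continuity of $\sqrt n(\breve F_{co}^{(d)}-F_{co}^{(d)})$.

Letting $\eta\downarrow0$, asymptotic equicontinuity and Observation A.1(b) give $\max_b|r_d[b]|=o_P(n^{-1/2})$. Thus (B.1) holds for some fixed $\delta$ with probability tending to one. Proposition B.1 with $L_d\le n$, together with (3.1), shows that each coordinate of $\hat{\boldsymbol F}-\breve{\boldsymbol F}$ has $\|\cdot\|_n$ norm $o_P(n^{-1/2})$. This is (1.1).

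*Necessity.* Suppose $F_{co}^{(d)}$ is constant on an open interval contained in $J_\kappa$, and take $t_1<t_2$ in this interval. Then $\breve\phi_{co}\{\breve F_{co}^{(d)}(t_2)-\breve F_{co}^{(d)}(t_1)\}$ is a difference of sample proportions from the two instrument arms. They have the same mean
$$\phi_{nc}^{(d)}\{F_{nc}^{(d)}(t_2)-F_{nc}^{(d)}(t_1)\}\in(0,1).$$
Hence $\mathbb G_d(t_1)-\mathbb G_d(t_2)$ has positive variance. By continuity, we can choose short disjoint intervals $E_1\ni t_1$ and $E_2\ni t_2$ within the flat interval so that the difference of the $H$-averages of $\mathbb G_d$ over $E_1$ and $E_2$ also has positive variance.

Let $\Lambda_n(g)$ be the mean of $g$ over the knots in $E_1$ minus its mean over the knots in $E_2$. Then $\sqrt n\Lambda_n(\breve F_{co}^{(d)})$ has a nondegenerate centred normal limit. Every non-decreasing $g$ has $\Lambda_n(g)\le0$, and each $E_j$ contains a positive limiting fraction of the knots. Consequently,
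$$\max\{\sqrt n\,\Lambda_n(\breve F_{co}^{(d)}),0\}\le O_P(1)\,\sqrt n\,\|\breve F_{co}^{(d)}-g\|_n ,$$
uniformly over non-decreasing $g$. The left side does not tend to zero in probability, so (1.1) fails for every non-decreasing estimator. □
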